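# How Many Labels Can a Narrow Proxy Choose? Sharp Width Exponents for Maximum-Variance Acquisition with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

σTransfer (Bergna et al., 2026) lets a narrow μP network choose labels for a wide one. Its guarantee fixes the pool and the number of rounds, and leaves open how wide the proxy must be. We determine the exponent for maximum-variance acquisition with frozen features, last-layer Laplace, scalar Gaussian noise and repeatable queries.

Consider a trained ReLU proxy of width $n$ and any depth, with no biases above its first layer. On every well-separated pool of $M\le e^n$ inputs with first-layer preactivations of order one, it selects $O(n^{3/2}\sqrt{\log M}\log^2R)$ distinct inputs in $R$ rounds, in expectation and at every prior precision.

The exponent is attained. On $M=n^a$ orthogonal inputs with $1<a<3/2$, a one-hidden-layer proxy started from a small seed set selects almost the same inputs as the target, although its average posterior variance is too small by a factor of order at least $M/n$. For $a>3/2$ it needs $\exp(n^{\Omega(1)})$ rounds to do what the target does in $M$. Layer normalization extends transfer in this example to all $a<2$. For a uniformly random seed, no rule that reads the seed posterior to $O(\log n)$ bits per entry works for $a>2$.

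## 1 Introduction

Bergna et al. (2026) scale the Laplace prior of a μP network so that its posterior converges with width. A small network can then choose data for a large one. They prove that the two make the same choices over a fixed number of rounds, under convergence and margin conditions, once both are wide enough. They list the required proxy width as an open problem.

How many useful labels can a proxy of width $n$ choose? The natural guess is about $n$. Its readout has $n$ parameters, so after many more than $n$ labels it is confident even where the target is not. Any argument that derives decision transfer from posterior convergence stops at this point.

We show that decisions can keep transferring well past this point, and that they then meet a different obstruction. For an explicit pool of $M$ inputs, the widths required are, up to subpolynomial factors,

$$
\underbrace{n\approx M}_{\text{posterior variances (necessary)}}
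\quad\gg\quad
\underbrace{n\approx M^{2/3}}_{\text{acquired labels}}
\quad\gg\quad
\underbrace{n\approx M^{1/2}}_{\text{with layer normalization (sufficient)}} .
$$

All results concern the frozen-feature regression setting of Section 3. Our contributions are:

1. *An acquisition ceiling.* For ReLU proxies without upper-layer biases, on well-separated pools of polynomial size with preactivations of order one, a polynomial budget reaches only $\tilde O(n^{3/2})$ distinct inputs. Depth, training time and the prior precision do not enter the bound.
2. *Decision transfer without posterior transfer.* For independent, concentrated features and a seed set somewhat larger than $n$, almost no query is wasted until the budget reaches about $n^2/\zeta$. Here $\zeta\ge1$ bounds the fluctuation of the squared whitened feature norm.
3. *An example attaining the exponents.* A one-hidden-layer ReLU network on orthogonal inputs has $\zeta\approx\sqrt n$ and meets the ceiling. With layer normalization it reaches the exponent $2$, which is optimal at logarithmic numerical precision.

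## 2 Related work

Coleman et al. (2020) showed empirically that small networks can select data for large ones. Kolossov et al. (2023) analyse subsampling guided by a surrogate model, and Ghosh et al. (2025) study rates of hyperparameter transfer across width. Bergna et al. (2026) give the guarantee closest to ours, with no rate. Pools with repeated inputs are a standard test of acquisition rules (Kirsch et al., 2019).

The collapse of posterior variance in finite-feature models is called variance starvation (Wang et al., 2018). Guarantees that avoid it approximate the regularized kernel or the posterior variance multiplicatively, and use at least as many features as the effective dimension (Avron et al., 2017; Calandriello et al., 2019). In our example that dimension is of order $M$.

The acquisition rule is the sequential design of Wynn (1970), with a prior. Classical theory shows that some D-optimal design has at most $n(n+1)/2$ support points (see Todd, 2016). This does not bound the set of points that the algorithm visits on the way, nor say when it starts repeating itself. We know of no earlier result giving either of our bounds on that path.

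Several tools are borrowed. The logarithm of a posterior variance is a Busemann function on positive definite matrices, and Lemma 2 is the usual distance inequality for subgradient steps on such functions (Lewis et al., 2024; Criscitiello and Kim, 2025). Conditioning on all but one random parameter to obtain a threshold comes from smoothed analysis (Beier and Vöcking, 2006). Lemma 4(a) is a weak form of the restricted isometry bound of Adamczak et al. (2011). Similar estimates underlie work on ellipsoid fitting (Kane and Diakonikolas, 2022; Bandeira et al., 2023).

## 3 Preliminaries

**Last-layer σTransfer.** A width-$n$ network has first-layer preactivations $z^1(x)=Wx/\sqrt d+b^1$, where $W$ is initialized with independent $\mathcal N(0,1)$ entries. Its last hidden layer $h(x)$ is frozen, and its output is $w^\top h(x)/n$. The Laplace approximation covers the readout weights $w$, with the σTransfer prior $\mathcal N(0,n\lambda^{-1}I)$. Labels have Gaussian noise of variance $\tau^2$.

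For a pool $x_1,\dots,x_M$, put $\phi_i=h(x_i)/\sqrt n$. The posterior variance at $x_i$ is $\tau^2v_i(A)$, where

$$
v_i(A)=\phi_i^\top A^{-1}\phi_i,\qquad A=\lambda\tau^2I+\sum_{\text{labels}}\phi\phi^\top .
$$

**Sequential acquisition.** In round $t$ the proxy queries

$$
i_t=\operatorname*{arg\,max}_i v_i(A_t),\qquad A_{t+1}=A_t+\phi_{i_t}\phi_{i_t}^\top, \tag{1}
$$

with ties broken in a fixed order. The Gaussian information gain $\frac12\log(1+v_i)$ gives the same rule. An input may be queried again with fresh noise, as happens when a pool holds many copies of it. The rule is unchanged by an invertible linear change of feature coordinates.

We write $V_t=\max_iv_i(A_t)$, and $U_R$ for the number of distinct inputs chosen in $R$ rounds. We compare proxy and target through the sets of inputs they label, ignoring order.

## 4 Mechanism: labels against norms

This section is heuristic and is not used in the proofs. Whiten the features to vectors $\psi_i$ with $|\psi_i|^2\approx n$. Suppose that $t\gg n$ labels have been taken, $c_i$ of them at input $i$. Expanding the inverse suggests

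$$
t\,v_i\;\approx\;\text{a common term}+\bigl(|\psi_i|^2-n\bigr)-\frac{n^2}{t}\,c_i .
$$

The common term is far from the target's value, but it does not affect the ranking. The last term is the proxy's record of having labelled $x_i$. The middle term is an accident of initialization, of order $\sqrt n$.

The record dominates while $t\ll n^{3/2}$. After that, the proxy prefers an already labelled input with a long feature vector to an unlabelled input with a short one. Normalizing the whitened features removes the middle term.

## 5 Theoretical guarantees

Appendix B contains the formal statements and proofs. Call a pool *$\gamma$-separated* if the Gram matrix of the vectors $x_i/\sqrt d$, after projection away from the span of the training and validation inputs, is at least $\gamma^2I$.

**Theorem 1 (Acquisition ceiling; informal).** *Take a ReLU network of width $n$ and any depth, with no biases above its first layer, trained for any number of SGD or Adam steps without first-layer weight decay. Let the pool be $\gamma$-separated for a fixed $\gamma>0$, with $M\le e^n$ and first-layer preactivations of order one. At every prior precision,*

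$$
\mathbb E\,U_R=O\bigl(n^{3/2}\sqrt{\log M}\,\log^2R\bigr).
$$

The features may be anisotropic and correlated across inputs, so the expansion of Section 4 is unavailable. Deleting one input may also change every later choice. We therefore compare rule (1) with a small-step version that is stable under deletion. This bounds the number of selected inputs whose feature norm is not close to one of a few thresholds. The Gaussian first layer makes such closeness unlikely.

**Theorem 2 (Transfer beyond the posterior; informal).** *Suppose that the whitened features are independent, have concentrated quadratic forms, and have squared norms within $\zeta\ge1$ of $n$. Suppose that the prior carries the weight of $O(n)$ labels and is not nearly singular. Start with $m\ge n$ inputs labelled once, and run $M-m$ rounds. With high probability, the fraction of the pool left unlabelled is*

$$
\tilde O\Bigl(\sqrt{n/m+M\zeta/n^2}\Bigr).
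$$

The proof shows that $\log\det A_t$ grows almost as fast as it would if every query were new. A design with many repeats cannot have so large a determinant.

**Scope.** Theorem 1 uses only positive homogeneity of the feature map and an independent Gaussian component in each of its arguments. Its formal version also covers any fixed bias-free ReLU network whose pool inputs carry independent Gaussian perturbations. Layer normalization breaks the homogeneity.

## 6 Results for an explicit network

Take one hidden ReLU layer with zero biases, and the one-hot pool $x_i=\sqrt d\,e_i$ for $i\le M\le d$. The corresponding columns of $W$ have their initial values, as they do after pretraining on other coordinates without weight decay. The readout posterior uses the pool labels only. In the *normalized* variant, $h$ is replaced by $\sqrt n\,Ph/|Ph|$, where $P$ subtracts the mean of the coordinates.

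Fix $1<a'<a$ and $\lambda\tau^2\in(0,1/12]$. Let $M=\lceil n^a\rceil$, and start with $m=\lceil n^{a'}\rceil$ fixed inputs labelled once.

**Theorem 3 (Sharp exponents).** *Each statement holds with probability tending to one as $n\to\infty$.*

1. *A target of width $N\ge2M$, in either variant, labels every remaining input in $M-m$ rounds. With these labels its variances all lie in $[\tau^2/2,\tau^2]$, while the proxy's average variance is at most $\tau^2n/M$. Under any other choice of labels, each unlabelled input has target variance at least $1/(12\lambda)$.*
2. *If $a<3/2$, the plain proxy leaves $o(M)$ inputs unlabelled after $M-m$ rounds.*
3. *If $a>3/2$ and $0<2c<a-3/2$, the plain proxy leaves $(1-o(1))M$ inputs unlabelled after $\exp(n^c)$ rounds. This holds for any proxy precision chosen from the seed data.*
4. *If $a<2$, the normalized proxy leaves $o(M)$ inputs unlabelled after $M-m$ rounds.*

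In case 3 the target keeps a constant fraction of its prior variance on almost the whole pool. Yet, by Bernstein's inequality, the proxy's prior kernel is within $O(\sqrt{\log n/n})$ of its limit at every pair of pool inputs, with high probability.

A matrix with $n^2$ entries of bounded precision can record only so many labels. This gives a last threshold.

**Theorem 4 (Finite-precision limit).** *Let the seed be a uniformly random subset of the pool, independent of the features. Suppose that a rule outputs a set $Q$ from the features and a $q$-bit summary of the seed. Then*

$$
\mathbb E\,\bigl|Q\,\triangle\,\{\text{unlabelled inputs}\}\bigr|\ \ge\ M/2-\sqrt{Mq}.
$$

*Thus $q=O(n^2\log n)$ is asymptotically no better than guessing when $a>2$. For $1<a<2$, the normalized proxy has error $o(M)$ using a summary of this size.*

## 7 Conclusion

For maximum-variance acquisition with frozen features, posterior convergence is not necessary for decision transfer, and an entrywise accurate prior kernel is not sufficient. Under the conditions of Theorem 1, choosing $M$ distinct labels in polynomially many rounds requires width about $M^{2/3}$. The example shows that this width can suffice, and that normalization can lower it to about $M^{1/2}$.

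## Appendix A. Limitations and future work

We do not treat EPIG, softmax likelihoods or features retrained between rounds, so the theorems do not directly describe the experiments of Bergna et al. Theorem 1 excludes upper-layer biases and a Laplace posterior over the output bias. Separation requires $d\ge M$.

Exact repeats can be prevented by bookkeeping outside the posterior. Our results measure what the posterior itself can decide.

The logarithmic factors are not optimized. Theorem 4 concerns finite precision and a random seed. We do not prove that the normalized rule fails beyond $n^2$ in exact arithmetic.

## Appendix B. Proofs of the theoretical statements

The feature dimension is $p$, the Euclidean norm is $|\cdot|$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. Rule (1) satisfies

$$
\det A_{t+1}=(1+V_t)\det A_t,\qquad \frac{V_t}{1+V_t}\le V_{t+1}\le V_t. \tag{2}
$$

The lower bound is the new value of $v_{i_t}$, by the Sherman–Morrison formula.

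### B.1 Formal statement and proof of Theorem 1: acquisition ceiling

The three lemmas are deterministic. Fix a finite pool of nonzero vectors in $\mathbb R^p$, a matrix $A_0\succ0$, and rounds $0\le t<R$, where $R\ge2$.

For an integer $\ell\ge0$, *stage $\ell$* consists of the rounds with $V_t\in(2^{-\ell-1},2^{-\ell}]$. Call $\ell$ a *level* of the run if this interval meets $[V_{R-1},V_0]$. Put $K=2+\log_2R$.

**Lemma 1 (Early rounds and levels).** *At most $p+p\log_2R$ rounds have $V_t>1$. A run has at most $K$ levels.*

*Proof.* For the first claim we may assume $R>p$ and $A_0=I$. Let $\Pi_t$ project onto the orthogonal complement of the first $t$ chosen vectors. Since $A_t^{-1}\succeq\Pi_t$, every pool vector satisfies $|\Pi_t\phi_i|^2\le V_t$. By the min–max principle, the $(t+1)$-st largest eigenvalue of $A_R-I$ is at most $RV_t$. Hence

$$
\prod_{t<R}(1+V_t)=\det A_R\le\prod_{t<p}(1+RV_t)\le R^p\prod_{t<p}(1+V_t).
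$$

So at most $p\log_2R$ rounds $t\ge p$ have $V_t>1$.

By (2), $1/V_{R-1}\le1/V_0+R-1$. Therefore $\min(1,V_0)/V_{R-1}\le R$, which gives the second claim. ∎

Put $b_i(A)=\log v_i(A)$ and $b_*=\max_ib_i$. To *move along $i$* from $A$ is to follow

$$
A(s)=A+(e^s-1)\frac{\phi_i\phi_i^\top}{v_i(A)},\qquad\text{so that}\qquad \dot A(s)=\frac{\phi_i\phi_i^\top}{v_i(A(s))}.
$$

Along this path $b_i$ decreases at rate one. Every other $b_j$ decreases at rate $(\phi_j^\top A^{-1}\phi_i)^2/(v_iv_j)\in[0,1]$. Round $t$ of (1) is a move along $i_t$ of duration $\log(1+V_t)$.

Let $\operatorname{dist}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F$. It is symmetric and invariant under congruence, its square is smooth, and $|b_i(A)-b_i(B)|\le\operatorname{dist}(A,B)$.

**Lemma 2 (Comparison).** *If $A$ moves along $i$ and $B$ along $j$, then*

$$
\tfrac12\tfrac{d}{ds}\operatorname{dist}(A,B)^2\le\bigl[b_i(B)-b_j(B)\bigr]+\bigl[b_j(A)-b_i(A)\bigr].
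$$

*Proof.* Hold $B$ fixed and change coordinates so that $B=I$. Let $e$ be the unit vector parallel to $A^{-1/2}\phi_i$. The derivative of $\frac12\operatorname{tr}(\log A)^2$ is

$$
\operatorname{tr}\bigl(A^{-1}(\log A)\dot A\bigr)=e^\top(\log A)e\le\log(e^\top Ae)=b_i(B)-b_i(A),
$$

by Jensen's inequality. Add the corresponding bound for the motion of $B$. ∎

Assume now that the pool has at least two members. Fix $\delta\in(0,1]$ and a nonempty stage $\ell$. Set

$$
\eta=2^{-\ell},\qquad T=3p,\qquad \varepsilon=\min\{\eta,\ \delta^2/(128T)\}.
$$

The *reference path* $B(s)$, $0\le s\le T$, starts from the matrix at the beginning of the stage. It repeatedly selects an index by rule (1) and moves along it for time $\varepsilon$. Its current index $j$ therefore always satisfies $b_j\ge b_*-\varepsilon$.

Define $B^{-i}$ and $b_*^{-i}$ in the same way, with $i$ deleted from the pool and with the same starting matrix. The *margin* of $i$ in this stage is

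$$
g_i=\max_{0\le s\le T}\bigl(b_i-b_*^{-i}\bigr)\bigl(B^{-i}(s)\bigr).
$$

**Lemma 3 (One stage).** *At most $217p/\delta$ of the inputs chosen in a stage have $|g_i|\ge\delta$.*

*Proof.* **Duration.** Each round of the stage lasts between $\eta/4$ and $\eta$. Suppose that there are $J$ rounds. Their total duration is the increase in $\log\det A$, which is at most $p\log(1+J\eta/p)$ by the AM–GM inequality. Thus $x=J\eta/p$ satisfies $x/4\le\log(1+x)$. This forces $x<10$, so the stage lasts less than $p\log11<T$.

**Negative margins.** If $g_i\le-\delta$, induction over the steps of $B$ shows that it never selects $i$. Hence $B=B^{-i}$, and $b_i(B)\le b_*(B)-\delta$ throughout.

Let $A(s)$ be the actual path through the stage, with current index $i(s)$. It satisfies $b_{i(s)}(A)\ge b_*(A)-\eta$. Lemma 2 gives

$$
\tfrac12\tfrac{d}{ds}\operatorname{dist}(A,B)^2\le b_{i(s)}(B)-b_*(B)+2\eta .
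$$

The distance starts at zero, so the integral of the right side over the stage is nonnegative. Each round spent on an input with $g_i\le-\delta$ contributes at most $-\delta\eta/4$ to the integral of $b_{i(s)}(B)-b_*(B)$. There are therefore at most $8T/\delta$ such rounds.

**Positive margins.** Set aside the unique maximizer at the start of the stage, if there is one. For every other $i$,

$$
(b_i-b_*^{-i})(B(s))\le\varepsilon\quad\text{for all }s. \tag{3}
$$

Indeed, this difference is initially nonpositive and cannot increase during a step along $i$. A step along another index begins with a nonpositive difference and increases it by at most $\varepsilon$.

Suppose that $g_i\ge\delta$. Let $T_i$ be the time that $B$ spends moving along $i$, and let $D_i=\max_s\operatorname{dist}(B(s),B^{-i}(s))$. By (3), $g_i\le\varepsilon+2D_i$, so $D_i\ge g_i/4$.

Apply Lemma 2 to $B$ and $B^{-i}$. The right side is at most $g_i+2\varepsilon$ while $B$ moves along $i$, and at most $2\varepsilon$ otherwise. Hence

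$$
g_i^2/32\le D_i^2/2\le g_iT_i+2\varepsilon T\le g_iT_i+g_i^2/64 .
$$

Thus $T_i\ge\delta/64$. Since $\sum_iT_i=T$, there are at most $64T/\delta$ such inputs. The total is at most $1+72T/\delta\le217p/\delta$. ∎

**Theorem (Formal statement of Theorem 1).** *Let $F:\mathbb R^k\to\mathbb R^p$ be measurable, with $F(cz)=cF(z)$ for $c>0$. Let $z_i\sim\mathcal N(\mu_i,I_k)$, $i\le M$, be independent, with $|\mu_i|\le\beta\sqrt k$. Run (1) from a fixed $A_0\succ0$, on a pool consisting of the vectors $\phi_i=F(z_i)$ and any finite number of fixed vectors. Let $U_R$ count the distinct chosen indices $i\le M$. For $M,R\ge2$ and an absolute constant $C$,*

$$
\mathbb E\,U_R\le Cp\Bigl((1+\beta)\sqrt{k\log M}+\log M\Bigr)\log^2R .
$$

*Proof.* Put $H=C_0\bigl((1+\beta)\sqrt{k\log M}+\log M\bigr)$. Call $z_i$ *typical* if

$$
|z_i|\le H\qquad\text{and}\qquad z_i^\top(z_i-\mu_i)\le k+H .
$$

For a large absolute $C_0$, Gaussian and chi-squared tail bounds show that $z_i$ is atypical with probability at most $1/M$. Also $H\ge\sqrt k\ge1$. Set $\delta=1/(2e^5HK)$.

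Write $z_i=e^{r_i}\omega_i$ with $|\omega_i|=1$. Whether $\phi_i=0$ depends only on $\omega_i$. If fewer than two pool vectors are nonzero, only the input of round $0$ is ever chosen. Otherwise zero vectors are never chosen, and we discard them.

Call $i\le M$ *borderline* if it is first chosen in a round $t\ge1$ that belongs to a stage, and its margin in that stage has $|g_i|<\delta$. By Lemmas 1 and 3, the number of chosen inputs that are not borderline is at most

$$
1+p+p\log_2R+217Kp/\delta\le C_1pHK^2. \tag{4}
$$

Fix $i$, and condition on $\omega_i$ and on all $z_j$ with $j\ne i$. This determines the run without $i$, whose maxima we denote by $V_t^{-i}$. We establish three facts about the remaining variable $r_i$.

**Chosen values form an upper half-line.** The two runs agree until $i$ is first chosen. So $i$ is chosen exactly when it beats the winner of some round of the run without $i$. For fixed $A$, the value $b_i(A)$ is $2r_i$ plus a constant, so this event is increasing in $r_i$.

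**Borderline values have measure at most $K\delta$.** Suppose that $i$ is first chosen in round $t\ge1$, in stage $\ell$. Then $V_t^{-i}\le V_t\le V_0=V_0^{-i}$, so $\ell$ is one of the at most $K$ levels of the run without $i$.

We have $V_s=V_s^{-i}$ for $s<t$, and $V_t^{-i}\le V_t$. So the stage begins at the first round in which $V^{-i}\le2^{-\ell}$. Its starting matrix and the path $B^{-i}$ are therefore determined by $\ell$ and the conditioning. It follows that $g_i=2r_i-\vartheta_\ell$, where $\vartheta_\ell$ does not depend on $r_i$. Each level contributes an interval of length $\delta$.

**The hazard rate is bounded.** The conditional density $\varrho$ of $r_i$ is proportional to $\exp(kr-|e^r\omega_i-\mu_i|^2/2)$. Let $z=e^r\omega_i$ be typical and let $0\le h\le1/H$. Put $\alpha=e^h-1$, so that $\alpha\le h+h^2\le2h$. Then

$$
\log\frac{\varrho(r+h)}{\varrho(r)}=kh-\alpha z^\top(z-\mu_i)-\frac{\alpha^2|z|^2}{2}\ge-h^2k-2hH-2h^2H^2\ge-5 .
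$$

Integrating over $h$ gives $\varrho(r)\le e^5H\int_r^\infty\varrho$. If $i$ is chosen at the value $r$, the last integral is at most the conditional probability that $i$ is chosen.

Together the three facts give

$$
\mathbb P(i\text{ borderline},\ z_i\text{ typical})\le K\delta e^5H\,\mathbb P(i\text{ chosen})=\tfrac12\mathbb P(i\text{ chosen}).
$$

Summing over $i$ and using (4), we get $\mathbb EU_R\le C_1pHK^2+1+\frac12\mathbb EU_R$. ∎

**Corollary 1 (Trained networks).** *Consider the network of Section 3, of any depth, with ReLU activations and no biases above the first layer. Train it by SGD or Adam, without first-layer weight decay. Let $D$ contain all inputs used for training, for selecting $\lambda$ and for forming $A_0$. Fix a pool that is $\gamma$-separated relative to $D$, and put $\rho=\mathbb E\max_i|z^1(x_i)|/\sqrt n$. Then*

$$
\mathbb E\,U_R\le Cn\Bigl((1+\rho/\gamma)\sqrt{n\log M}+\log M\Bigr)\log^2R .
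$$

*Proof.* Let $W$ be the initial first-layer matrix. By induction over training steps, its increment and all other trained parameters are functions of $(Wx)_{x\in D}$ and of randomness independent of $W$. The same holds for $\lambda$ and $A_0$, which are computed from the readout and the features of $D$.

Let $x_i^\perp$ be the projection of $x_i$ away from the span of $D$. The vectors $Wx_i^\perp/\sqrt d$ are independent of all these quantities. Their coordinates are independent across neurons, and each neuron has covariance $\Gamma\succeq\gamma^2I$ across the pool.

Splitting $\Gamma=\gamma^2I+(\Gamma-\gamma^2I)$, we can write $z^1(x_i)=\gamma(\mu_i+\xi_i)$. Here the $\xi_i$ are independent $\mathcal N(0,I_n)$ vectors, independent of the $\mu_i$, the upper layers and $A_0$.

Condition on everything except the $\xi_i$. The map from $z^1/\gamma$ to $\phi$ is positively homogeneous, so the theorem applies with $k=p=n$ and $\beta=\max_i|\mu_i|/\sqrt n$. Its bound is affine in $\beta$, and Jensen's inequality gives $\mathbb E\beta\le\rho/\gamma$. ∎

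### B.2 Formal statement and proof of Theorem 2: transfer beyond the posterior

**Assumption 1 (Concentrated features).** Fix $L\ge1$ and let $p\to\infty$, with $p\le m\le M$ and $\zeta\ge1$. The vectors $\psi_1,\dots,\psi_M\in\mathbb R^p$ are independent, and:

- $\mathbb E\exp(|\psi_i^\top B\psi_i|/L)\le2$ for every symmetric traceless $B$ with $\|B\|_F\le1$;
- $\max_i\bigl||\psi_i|^2-p\bigr|\le\zeta$ with probability $1-o(1)$;
- the prior matrix $\Lambda$ is deterministic or a function of $\psi_1,\dots,\psi_m$, and $p^{-L}I\preceq\Lambda\preceq LpI$.

We index time by the total number of labels. Rule (1), with features $\psi_i$, runs from $A_m=\Lambda+\sum_{i\le m}\psi_i\psi_i^\top$ to $A_M$. Put

$$
\kappa=\bigl(p/m+M\zeta/p^2\bigr)^{1/2}.
$$

The symbols $\lesssim$ and $\tilde O$ hide constants depending on $L$ and fixed powers of $\log p$. We assume $\kappa\le(\log p)^{-C}$ for a large $C$, since the theorem below is otherwise trivial. Then $M\le p^2$, and for $m\le t\le M$,

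$$
p/t\le\kappa^2,\qquad t\zeta/p^2\le\kappa^2,\qquad \zeta/p\le\kappa^4. \tag{5}
$$

Let $X_i=\psi_i\psi_i^\top-|\psi_i|^2I/p$, and let $G$ be the matrix with entries $\langle X_i,X_j\rangle$. The quantity $\langle X_i,B\rangle$ is the quadratic form of the traceless part of $B$ at $\psi_i$. So for a fixed set $S$, and a symmetric $B$ independent of $(\psi_i)_{i\in S}$, Markov's inequality gives

$$
\mathbb P\Bigl(\sum_{i\in S}|\langle X_i,B\rangle|>L(|S|+x)\|B\|_F\Bigr)\le e^{-x}. \tag{6}
$$

**Lemma 4 (Uniform estimates).** *With probability $1-o(1)$, the following hold.*

*(a) $\|G-p^2I\|_{\rm op}\lesssim\kappa p^2$.*

*(b) $\sum_{i\in S}|\langle X_i,B\rangle|\lesssim(|S|+p\operatorname{rank}B)\|B\|_F$ for all $S$ and all symmetric $B$.*

*(c) Whenever $|S|\ge m$, the average $X_S=|S|^{-1}\sum_{i\in S}X_i$ splits as $B+B'$, with $\|B\|_{\rm op}\lesssim\kappa$, $\|B\|_F\le\|X_S\|_F$ and $\|B'\|_F\lesssim1$.*

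*Proof.* (a) The diagonal entries of $G$ are $|\psi_i|^4(1-1/p)=p^2(1+O(\zeta/p))$.

Take disjoint sets $S,S'$ with $1\le|S'|\le|S|$, and let $B=\sum_{j\in S'}\pm X_j$. For each value of $|S|$ there are $\exp(O(|S|\log p))$ choices of sets and signs. By (6) and a union bound, all of them satisfy

$$
\sum_{i\in S}|\langle X_i,B\rangle|\lesssim|S|\sqrt{|S'|\,\|G\|_{\rm op}}\le\sqrt{M\|G\|_{\rm op}}\sqrt{|S||S'|}.
$$

Thus $|y^\top Gy'|\lesssim\sqrt{M\|G\|_{\rm op}}\,|y||y'|$ for $\{0,\pm1\}$-vectors with disjoint supports.

For a general $y$, let $y_j^*$ be its $j$-th largest modulus, with $y^*_{M+1}=0$. Let $\sigma^j$ be its sign vector restricted to the $j$ largest entries. Then $y=\sum_j(y_j^*-y_{j+1}^*)\sigma^j$, and

$$
\sum_j(y_j^*-y_{j+1}^*)|\sigma^j|\le\sum_jy_j^*/\sqrt j\lesssim|y| .
$$

So the bound holds for all vectors with disjoint supports.

The off-diagonal part of $G$ satisfies $y^\top G_{\rm off}y=4\,\mathbb E_S[y_S^\top Gy_{S^c}]$ for a uniformly random set $S$. Hence $\|G_{\rm off}\|_{\rm op}\lesssim\sqrt{M\|G\|_{\rm op}}$. This gives first $\|G\|_{\rm op}\lesssim p^2$, and then $\|G_{\rm off}\|_{\rm op}\lesssim p\sqrt M\le\kappa p^2$.

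(b) Discretizing eigenvalues and eigenvectors gives a $1/p$-net, in Frobenius norm, for the symmetric matrices of rank $r$ and unit norm. It has size $\exp(O(pr\log p))$. Apply (6) with $x$ a large multiple of $(|S|+pr)\log p$, and take a union bound over $r$, the net and $S$. Since $\|X_i\|_F\le2p$, the discretization error is at most $2|S|$.

(c) Let $B'$ be the part of $X_S$ on its $r=\lceil|S|/p\rceil$ eigenvalues of largest modulus. By (b), $\|B'\|_F^2=\langle X_S,B'\rangle\lesssim\|B'\|_F$. The other eigenvalues have modulus at most $\|B'\|_F/\sqrt r\lesssim\kappa$. ∎

We work on this event, together with the norm bound of Assumption 1. At time $t$, let $c_i$ be the number of labels at input $i$, and put $w_i=c_i/t$. Write

$$
\Delta=\frac{A_t}{t}-I=\sum_iw_iX_i+E,\qquad E=\frac\Lambda t+\Bigl(\sum_i\frac{w_i|\psi_i|^2}{p}-1\Bigr)I .
$$

By (5), $\|E\|_{\rm op}\lesssim\kappa$ and $\|E\|_F\lesssim\kappa p/\sqrt t$. The eigenvalues $\theta_j$ of $\Delta$ are at least $-1+p^{-L-2}$. Define

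$$
\pi(\theta)=\theta-\log(1+\theta),\qquad y(\theta)=\min\Bigl\{\frac1{1+\theta},\ \log^2p\Bigr\},\qquad \chi(\theta)=y(\theta)-1+\log(1+\theta).
$$

Near zero, both $\pi$ and $\chi$ equal $\theta^2/2+O(|\theta|^3)$. On the range $-1+p^{-L-2}\le\theta\lesssim1$,

$$
\theta^2\lesssim\pi(\theta)\lesssim\theta^2,\qquad \chi(\theta)\gtrsim\theta^2,\qquad |y(\theta)-1|\lesssim|\theta|. \tag{7}
$$

To check this, note that $\pi'=\theta/(1+\theta)$, and that $\chi'=\theta/(1+\theta)^2$ where the cap is inactive. Where it is active, $\chi\ge\log^2p-1-(L+2)\log p\ge1$.

Put $\ell_t=\log\det(A_t/t)$ and $Z_t=\operatorname{tr}\Lambda-t\ell_t$. Since $\operatorname{tr}\Delta=\operatorname{tr}\Lambda/t+O(\zeta)$, we have

$$
\sum_j\pi(\theta_j)=\frac{Z_t+O(\kappa^2p^2)}{t}. \tag{8}
$$

Call time $t$ *regular* if $Z_t\le p^2$ and $\max_ic_i\le3t/p$.

**Lemma 5 (Few labelled inputs force a spread spectrum).** *At a regular time with $u$ distinct labelled inputs, $\|\Delta\|_F\lesssim p/\sqrt t$, and*

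$$
\min\Bigl\{\sum_j\pi(\theta_j),\ \sum_j\chi(\theta_j)\Bigr\}\ge\bigl(1-\tilde O(\kappa)\bigr)\frac{p^2}{2u}.
$$

*Proof.* The weights sum to one and are at most $3/p$. For a unit vector $e$, Lemma 4(b) therefore gives

$$
\sum_iw_i|\langle X_i,ee^\top\rangle|\le\frac3p\max_{|S|=p}\sum_{i\in S}|\langle X_i,ee^\top\rangle|\lesssim1 .
$$

So $\|\Delta\|_{\rm op}\lesssim1$, and (7) and (8) yield $\|\Delta\|_F^2\lesssim p^2/t$. Lemma 4(a) then gives $|w|^2\lesssim1/t$. By Cauchy–Schwarz, $t\ge u\ge|w|^{-2}\gtrsim t$.

Let $S$ be the labelled set, and split $X_S=B+B'$ as in Lemma 4(c). By Lemma 4(a), both $\|X_S\|_F^2$ and $\langle X_S,\sum_iw_iX_i\rangle$ equal $(1+\tilde O(\kappa))p^2/u$. Moreover,

$$
|\langle X_S,E\rangle|\lesssim\kappa p^2/t,\qquad |\langle B',\Delta\rangle|\lesssim p/\sqrt t\le\kappa p^2/t .
$$

Consequently,

$$
\langle B,\Delta\rangle\ge(1-\tilde O(\kappa))\,p^2/u,\qquad \|B\|_F^2\le(1+\tilde O(\kappa))\,p^2/u. \tag{9}
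$$

Let $f$ be $\pi$ or $\chi$. For $|b|\le\|B\|_{\rm op}\lesssim\kappa$ and $\theta$ in the range of (7), we claim that

$$
f(\theta)\ge b\theta-(1+\tilde O(\kappa))\,b^2/2 .
$$

By (7), $f(\theta)\ge b\theta$ unless $|\theta|\lesssim\kappa$. In that case $f(\theta)\ge(1-\tilde O(\kappa))\theta^2/2$, and completing the square proves the claim.

In an eigenbasis of $\Delta$, apply the claim with $\theta=\theta_j$ and $b=B_{jj}$. Sum over $j$ and use (9). ∎

**Theorem (Formal statement of Theorem 2).** *Under Assumption 1, there is a constant $C$ such that, with probability $1-o(1)$, at most $(\log p)^C\kappa M$ inputs are unlabelled at time $M$.*

*Proof.* **A leave-one-out estimate.** Put $Y_t=y(\Delta)$, so that $0\preceq Y_t\preceq tA_t^{-1}$. For $j>m$, let $Y_t^{-j}$ be the same matrix for the run without $j$. It is independent of $\psi_j$, and it equals $Y_t$ whenever $j$ is unlabelled at time $t$.

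Apply (6) to $Y_t^{-j}-I$ and take a union bound over $j$ and $t$. With probability $1-o(1)$, every $j$ that is unlabelled at time $t$ satisfies

$$
\psi_j^\top Y_t\psi_j=\frac{|\psi_j|^2}{p}\operatorname{tr}Y_t+\langle X_j,Y_t-I\rangle\ge\operatorname{tr}Y_t-\tilde O\bigl(\zeta+\|Y_t-I\|_F\bigr). \tag{10}
$$

The rest of the proof is deterministic.

**The seed.** At time $m$, Lemma 4(c) gives $\Delta=(B+E)+B'$, where $\|B+E\|_{\rm op}\le\kappa'$ for some $\kappa'\lesssim\kappa$. By the Hoffman–Wielandt inequality, the ordered spectra of $\Delta$ and $B+E$ differ by at most $\|B'\|_F$ in Euclidean norm. The eigenvalues with $|\theta_j|>2\kappa'$ thus have squares summing to at most $4\|B'\|_F^2\lesssim1$. By (7) and Lemma 4(a),

$$
\sum_j\pi(\theta_j)\le(1+\tilde O(\kappa))\frac{\|\Delta\|_F^2}{2}+\tilde O(1)\le(1+\tilde O(\kappa))\frac{p^2}{2m}.
$$

Hence $Z_m\le(\frac12+\tilde O(\kappa))p^2$, and time $m$ is regular.

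**One round.** Let $t<M$ be regular. Some input is unlabelled, and $\operatorname{tr}Y_t=p-\ell_t+\sum_j\chi(\theta_j)$. The error term in (10) is $\tilde O(\zeta+p/\sqrt t)=\tilde O(\kappa p^2/t)$. Lemma 5, with $u\le t$, now gives $V_t\ge\alpha$, where

$$
t\alpha=p-\ell_t+(1-\tilde O(\kappa))\frac{p^2}{2t}.
$$

We have $|\ell_t|=|\operatorname{tr}\Delta-\sum_j\pi(\theta_j)|\lesssim p^2/t$, so $\alpha=(1+\tilde O(\kappa))p/t$. Using (2) and $\log(1+\alpha)\ge\alpha-\alpha^2/2$,

$$
\begin{aligned}
Z_{t+1}-Z_t&=-\ell_t-(t+1)\log(1+V_t)+p(t+1)\log(1+1/t)\\
&\le-\ell_t-t\alpha+\frac{t\alpha^2}{2}+p+\frac pt\ \le\ \tilde O(\kappa)\,\frac{p^2}{t}.
\end{aligned} \tag{11}
$$

The two terms of size $p^2/(2t)$ cancel.

Also, $A_t\succeq c_i\psi_i\psi_i^\top$ implies $c_iv_i\le1$. The chosen input therefore has count at most $1/\alpha\le2t/p$ before the round, and at most $3t/p$ after it.

**Conclusion.** The constants in (11) do not depend on $t$, and $\sum_{t<M}1/t\lesssim1$. By induction, $Z_t\le(\frac12+\tilde O(\kappa))p^2$ and $t$ is regular, for every $m\le t\le M$. At time $M$, Lemma 5 and (8) give

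$$
(1-\tilde O(\kappa))\frac{p^2}{2u}\le(1+\tilde O(\kappa))\frac{p^2}{2M}.
$$

Thus $u\ge(1-\tilde O(\kappa))M$. ∎

### B.3 Proof of Theorem 3: sharp exponents

The vectors $h_i=h(x_i)$ are independent, with independent coordinates distributed as the positive part of a standard Gaussian. Write $h_i=\mu\mathbf 1+\xi_i$, where $\mu=(2\pi)^{-1/2}$. The coordinates of $\xi_i$ are centred and sub-Gaussian, with variance $s_0=\frac12-\mu^2>\frac13$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for fixed $B$ and an absolute $c_0>0$,

$$
\mathbb P\bigl(|\xi_i^\top B\xi_i-s_0\operatorname{tr}B|>x\bigr)\le2\exp\Bigl(-c_0\min\Bigl\{\frac{x^2}{\|B\|_F^2},\frac{x}{\|B\|_{\rm op}}\Bigr\}\Bigr). \tag{12}
$$

**Part 1.** At width $N$, let $\Pi_i$ project onto the orthogonal complement of $\mathbf 1$ and all $h_j$ with $j\ne i$. It is independent of $h_i$ and has rank at least $N-M\ge N/2$. By (12) and a union bound, with probability $1-o(1)$ every $i$ satisfies $|\Pi_ih_i|^2\ge N/12$ and $|Ph_i|^2\le N$. In both variants, therefore, $|\Pi_i\phi_i|^2\ge1/12$, and $\Pi_i\phi_j=0$ for $j\ne i$.

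If $i$ is unlabelled, $A$ acts as $\lambda\tau^2I$ on the range of $\Pi_i$. Hence $v_i\ge1/(12\lambda\tau^2)\ge1$. A labelled input has $v_i<1$, so the target never repeats a query while an unlabelled input remains.

When every input has one label, $v_i=v/(1+v)$, where $v\ge1$ is its value without that label. So $v_i\in[1/2,1]$. For the proxy with the same labels, $\sum_iv_i=\operatorname{tr}(A^{-1}\sum_i\phi_i\phi_i^\top)\le n$.

**Part 2.** Take $p=n$, $\Sigma=s_0I+\mu^2\mathbf 1\mathbf 1^\top$ and $\psi_i=\Sigma^{-1/2}h_i$. The prior matrix becomes $\Lambda=\lambda\tau^2n\Sigma^{-1}$, with spectrum in $[2\lambda\tau^2,3\lambda\tau^2n]$.

We have $\mathbb E\psi_i\psi_i^\top=I$, and $\psi_i=\nu+\Sigma^{-1/2}\xi_i$ with $|\nu|\le1$. Apply (12) to the quadratic term of $\psi_i^\top B\psi_i$, and a sub-Gaussian bound to its linear term. This shows that $\psi_i^\top B\psi_i-\operatorname{tr}B$ has sub-exponential norm $O(\|B\|_F)$ for every symmetric $B$.

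Taking $B$ traceless, and then $B=I$, verifies Assumption 1 with $\zeta=O(\sqrt n\log n)$. Theorem 2 applies with $\kappa^2=O(n^{1-a'}+n^{a-3/2}\log n)$.

**Part 3.** Condition on the seed data and treat the seed features as fixed pool vectors. Apply the formal Theorem 1 with $k=p=n$, $\beta=0$ and $F=\operatorname{ReLU}/\sqrt n$. The expected number of new inputs is $O(n^{3/2+2c}\sqrt{\log n})=o(M)$. Markov's inequality and $m=o(M)$ complete the argument.

**Part 4.** Work in the range of $P$, of dimension $p=n-1$. Put $\psi_i=\sqrt p\,P\xi_i/|P\xi_i|$, with $\psi_i=0$ if $P\xi_i=0$. The prior matrix is $\Lambda=\lambda\tau^2pI$. With probability $1-o(1)$, all $|\psi_i|^2$ equal $p$, so we may take $\zeta=1$.

Let $B$ be symmetric and traceless on this space, with $\|B\|_F\le1$. For $1\le x\le p$, inequality (12) gives

$$
\mathbb P(|\psi_i^\top B\psi_i|>x)\le\mathbb P\bigl(|\xi_i^\top B\xi_i|>s_0x/2\bigr)+\mathbb P\bigl(|P\xi_i|^2<s_0p/2\bigr)\le4e^{-c_1x},
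$$

with $c_1>0$ absolute. For $x>p$ the probability is zero. So Assumption 1 holds, and Theorem 2 applies with $\kappa^2=O(n^{1-a'}+n^{a-2})$. ∎

### B.4 Proof of Theorem 4: finite-precision limit

Condition on the features and on any randomness used by the rule. It then has at most $2^q$ possible outputs. For each fixed output, the size of the symmetric difference is $\operatorname{Binomial}(M,1/2)$, which is sub-Gaussian with variance proxy $M/4$. The expected minimum of $2^q$ such variables is at least $M/2-\sqrt{Mq(\log2)/2}$. This proves the lower bound.

For the upper bound, condition on the seed set, whose size is $m=(\frac12+o(1))M$ with probability $1-o(1)$. In the coordinates of Part 4, store $m$ and the entries of $A_m$ rounded to multiples of $n^{-2}$. The entries are polynomially bounded, so this takes $O(n^2\log n)$ bits.

Rounding changes $\Lambda=\lambda\tau^2pI$ by a symmetric matrix of operator norm at most $1/n$, which depends only on the seed features. Assumption 1 therefore still holds. Run (1) from the rounded matrix for $M-m$ rounds, and let $Q$ be the set of chosen inputs. By Theorem 2, with probability $1-o(1)$ the set $Q$ misses only $o(M)$ of the $M-m$ unlabelled inputs. Since $|Q|\le M-m$, the symmetric difference has size $o(M)$ on this event. It never exceeds $M$, so its expectation is also $o(M)$. ∎
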